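# A Hammersley–Clifford Theorem for Nonparametric Additive Graphical Models on Connected State Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Operator-based graphical models for random functions avoid the curse of dimensionality by regressing every function of one node additively on the other nodes. In this article, we determine the joint distributions for which these regressions are correctly specified. We assume that the joint law is equivalent to the product of its marginals, that the additive regression operator is compact on spaces dense in $L_2$, and that the functions in its range have distributions without gaps, as is the case for continuous kernels on connected supports. The solutions are exactly the pairwise Markov fields in which the value at each node selects at most one neighbor to interact with. In such fields, conditional, additive conditional and marginal independence coincide. If the spaces come from the radial basis kernel and the supports are convex, the graph must be a matching. We also prove a quantitative version for bounded-degree fields with bounded Lipschitz log conditional densities and marginals satisfying a Cheeger inequality. Its constants depend neither on the number of nodes nor on the dimension of the state spaces. For positive binary laws with a connected graph on at least five nodes, the only solutions are certain Ising paths and cycles, and Pólya urns.

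**KEYWORDS:** Additive conditional independence; Canonical functions; Compatible conditional distributions; Functional graphical model; Regression operator.

## 1. Introduction

### 1.1. Motivation and Main Results

In brain connectivity analysis, each subject contributes curves $X=(X_1,\ldots,X_p)$, and a graph is sought that distinguishes direct from indirect dependence among them. Conditional independence (CI) makes this distinction, but checking it nonparametrically requires smoothing over many curves at once. Additive conditional independence (ACI) replaces conditional expectations by additive regressions, which involve one curve at a time (Li, Chun, and Zhao 2014; Li and Solea 2018).

Lee et al. (2023) turned this idea into a high-dimensional method through the functional additive regression operator (FARO). In their Section 1.2, they describe the corresponding model as
$$
E\{g(X_j)\mid X_{-j}\}=\sum_{i\ne j}g_i(X_i)\qquad\text{for every node } j \text{ and every } g \text{ in its kernel space}. \tag{1}
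$$
Their estimator is defined whether or not (1) holds. However, (1) is what makes FARO a conditional expectation and guarantees that its graph is the CI graph. It plays the part that linearity of regressions plays for Gaussian graphs.

Since the $g_i$ are unspecified, (1) appears to be a large nonparametric model. Yet it prescribes $p$ conditional distributions, and these must come from one joint law. In this article, we find the joint laws that satisfy (1) when the kernel spaces are dense in $L_2$. We obtain three kinds of results.

First, we assume positivity, a compact regression operator, and a connectedness condition (Assumptions 1–3). We show that (1) then holds if and only if the density with respect to the product of the marginals is $\prod_{i<j}\{1+\phi_{ij}(x_i,x_j)\}$, where the $\phi_{ij}$ are centered and each value of $x_i$ activates at most one of them (Theorem 2). Nonadjacent nodes are then independent. Thus, *under these assumptions, additive regression is correctly specified at every node only when there is no indirect dependence to remove*. With the radial basis kernel and convex supports, no node can have two neighbors (Corollary 1). The obstruction already appears when two adjacent nodes are correctly specified (Theorem 1).

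Second, the conclusion is stable. Suppose the degree is bounded and the boundedness, Lipschitz and isoperimetric conditions of Assumption 4 hold. Then the difference between the multiple and the simple regression operators is bounded by a power of the lack of fit, uniformly in $p$ (Theorem 3).

Third, we examine what discreteness allows. Under positivity alone, two nonadjacent neighbors of a correctly specified node of degree at least three must act on disjoint sets of its values (Theorem 4). For positive binary laws with a connected graph and $p\ge5$, we give the full classification (Theorem 5).

### 1.2. Related Work

Our question belongs to the theory of compatible conditional distributions (Arnold, Castillo, and Sarabia 1999). The Hammersley–Clifford theorem and the auto-models of Besag (1974) treat conditional densities that are additive on the logarithmic scale, up to normalization. Model (1) instead requires the conditional density itself to be additive. The mixture transition distributions of Raftery (1985) have this form, but they condition only on the past, so no compatibility problem arises. For infinite exchangeable sequences, linear prediction rules are known to lead to Pólya-type urns (Zabell 1982; Sariev and Savov 2024). We assume no exchangeability, and $p$ is finite.

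Within the ACI literature, the closest work is Tao, Li, and Xue (2021). They use a discrete form of (1), the linear conditional mean condition, to relate ACI to CI. They verify the agreement for symmetric Ising models of degree at most two, and show by example that the condition can fail. We are not aware of an earlier description of all laws that satisfy it, for continuous or for binary nodes. Loh and Wainwright (2013) show that inverse generalized covariance matrices reflect the graph when all separators are singletons. The ACI and CI graphs of a particular law can therefore agree without (1). Proposition 1 states the stronger form of agreement to which (1) is equivalent.

Voorman, Shojaie, and Witten (2014) and Solea and Dette (2021) require additivity only of conditional means of variables or scores. Our results do not cover their models, nor finite-dimensional kernels on continuous state spaces.

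The proofs use the canonical functions of a bivariate law (Lancaster 1958), the compactness argument for additive projections (Breiman and Friedman 1985), and symmetrizable operators (Lax 1954). The step that is new here is to compare canonical functions across different values of the conditioning variables.

### 1.3. Organization

Section 2 introduces the model, the assumptions, and the family of solutions. Section 3 contains the main theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Appendix.

## 2. Model

### 2.1. Additive Regression and Additive Conditional Independence

Let $p\ge3$. Let $X_i$ take values in a Polish space $\Omega_i$, for instance a separable Hilbert space of curves. Write $P$ for the law of $X$, $P_i$ for that of $X_i$, and $Q=P_1\otimes\cdots\otimes P_p$. The *graph* of $X$ joins $i$ and $j$ unless $X_i\perp\!\!\!\perp X_j\mid X_{-(i,j)}$, and $\mathsf N_i$ is the set of neighbors of $i$.

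Let $L_i$ be the space of centered functions in $L_2(P_i)$, viewed as a subspace of $L_2(P)$. The simple regression operator $C_{ij}:L_j\to L_i$ is $C_{ij}g=E\{g(X_j)\mid X_i\}$. For a set $\mathsf C$ of nodes, $\Pi_{\mathsf C}$ denotes the orthogonal projection onto the closure of $\sum_{k\in\mathsf C}L_k$.

We write $X_{\mathsf A}\perp\!\!\!\perp_A X_{\mathsf B}\mid X_{\mathsf C}$ if $f-\Pi_{\mathsf C}f$ and $g-\Pi_{\mathsf C}g$ are uncorrelated for all $f\in L_i$, $g\in L_j$, $i\in\mathsf A$ and $j\in\mathsf B$. This is ACI for any kernels whose spaces are dense in $L_2$ modulo constants.

**Definition 1.** Node $j$ is *additive* if $E\{g(X_j)\mid X_{-j}\}=\Pi_{-j}g$ for all $g\in L_j$.

By continuity, it suffices to check this on a dense subspace. Hence (1), with dense kernel spaces and square-integrable $g_i$, makes every node additive. We measure the lack of fit at node $j$ by
$$
\epsilon_j^2=\sum_{m}\big\|E\{f_m(X_j)\mid X_{-j}\}-\Pi_{-j}f_m\big\|^2,
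$$
where $\{f_m\}$ is an orthonormal basis of $L_j$.

**Proposition 1.** Node $j$ is additive if and only if
$$
X_j\perp\!\!\!\perp Z\mid X_{-j}\quad\Longrightarrow\quad X_j\perp\!\!\!\perp_A Z\mid X_{-j}
$$
for every further node $Z$ defined on an extension of the probability space.

Additivity is thus exactly the guarantee that ACI reports no false edge between $j$ and a newly measured node. The proof exhibits a false edge whose additive partial covariance operator has trace $\epsilon_j^2$.

### 2.2. Conditions on the Regression Operator

We begin with the positivity condition of the Hammersley–Clifford theorem.

**Assumption 1.** $P$ and $Q$ are mutually absolutely continuous.

All densities are taken with respect to products of the $P_i$. Write $\pi=dP/dQ$, and let $\pi_{\mathsf A}$ be the density of $X_{\mathsf A}$. Then $q_i=\pi/\pi_{-i}$ is the conditional density of $X_i$ given $X_{-i}$. It depends on $x_j$ exactly when $j\in\mathsf N_i$. The function $\phi_{ij}=\pi_{\{i,j\}}-1$ is the kernel of $C_{ij}$. Identities between densities hold almost everywhere.

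**Assumption 2.** There are Hilbert spaces $\mathcal H_i$, continuously and densely included in $L_i$, and compact operators $B_{ij}:\mathcal H_j\to\mathcal H_i$, such that $\Pi_{-j}g=\sum_{i\ne j}B_{ij}g$ for all $j$ and all $g\in\mathcal H_j$.

The $B_{ij}$ are the blocks of FARO. If node $j$ is additive, then $B_{ij}=0$ exactly when $i\notin\mathsf N_j$.

**Assumption 3.** For all $i\ne j$ and every $u$ in the range of $B_{ij}$, the support of the distribution of $u(X_i)$ is an interval.

The next result shows that these conditions hold in the usual settings.

**Proposition 2.** Under Assumption 1, Assumptions 2 and 3 hold in each of the following cases.

(a) Each $P_i$ has connected support. The kernels are bounded and continuous, with spaces dense in $L_2(P_i)$ modulo constants. FARO exists and is Hilbert–Schmidt, as in Assumption 1 of Lee et al. (2023).

(b) Each $P_i$ has connected support, and each $C_{ij}$ is compact with a range consisting of continuous functions. This is so, for example, if the supports are connected and $\pi$ is bounded and continuous.

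(c) $X$ is Gaussian in a product of separable Hilbert spaces, or is obtained from such an element by injective measurable transformations of the nodes.

In (b) and (c), we take $\mathcal H_i=L_i$.

The radial basis kernel on a separable Hilbert space is characteristic (Wynne and Duncan 2022), so it meets the density requirement in (a).

### 2.3. Single-Partner Distributions

**Definition 2.** For each $i$, let $A_{ij}$, $j\ne i$, be disjoint Borel subsets of $\Omega_i$. For each pair, let $\phi_{ij}(x_i,x_j)=\phi_{ji}(x_j,x_i)>-1$ be integrable, have integral zero in each argument, and vanish outside $A_{ij}\times A_{ji}$. We call
$$
\pi(x)=\prod_{i<j}\{1+\phi_{ij}(x_i,x_j)\} \tag{2}
$$
a *single-partner distribution*.

Node $i$ selects partner $j$ when $x_i\in A_{ij}$, and two nodes interact only when they select each other. Part (a) below shows that the notation $\phi_{ij}$ agrees with its earlier use.

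**Proposition 3.** A single-partner distribution has the following properties.

(a) It is a probability density. The density of $X_{\mathsf A}$ is the product (2) over pairs in $\mathsf A$, and $q_i=1+\sum_{j\ne i}\phi_{ij}$. In particular, every node is additive.

(b) For disjoint $\mathsf A,\mathsf B,\mathsf C$, each of
$$
X_{\mathsf A}\perp\!\!\!\perp X_{\mathsf B}\mid X_{\mathsf C},\qquad X_{\mathsf A}\perp\!\!\!\perp_A X_{\mathsf B}\mid X_{\mathsf C},\qquad X_{\mathsf A}\perp\!\!\!\perp X_{\mathsf B}
$$
holds if and only if $\phi_{ij}=0$ for all $i\in\mathsf A$ and $j\in\mathsf B$.

(c) $\operatorname{var}\{\sum_i f_i(X_i)\}\le2\sum_i\operatorname{var}\{f_i(X_i)\}$ for all $f_i\in L_i$.

Every graph arises from a single-partner distribution that satisfies Assumptions 1–3. Take nondegenerate $P_i$ with connected supports, and disjoint open sets $A_{ij}$ of positive measure. For each edge, put $\phi_{ij}=u_{ij}(x_i)u_{ji}(x_j)$, where $u_{ij}\in L_i$ is nonzero, continuous, bounded by $1/2$, and zero outside $A_{ij}$.

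## 3. Theory

We first study two additive nodes, and then derive the classification. We next allow a lack of fit, and finally drop connectedness.

### 3.1. Two Additive Nodes

One node can be additive in many ways: take the other nodes to be independent, and choose any positive additive $q_i$. Two additive nodes are much more restrictive.

Fix $i\ne j$ and put $W=X_{-(i,j)}$. Let $a(x_i,w)$ and $b(x_j,w)$ be the conditional densities of $X_i$ and of $X_j$ given $W=w$.

**Theorem 1.** Suppose Assumptions 1–3 hold, and nodes $i$ and $j$ are additive. Then:

(a) $E\{(B_{ij}g)(X_i)\mid W\}=0$ for all $g\in\mathcal H_j$.

(b) There is a function $\psi(x_i,x_j)$ such that
$$
q_i=a+\psi,\qquad q_j=b+\psi,\qquad \psi\,(a-b)=0 .
$$

(c) If $E\{h(W)\mid X_i\}$ has an atomless distribution for some bounded $h$, then $X_i\perp\!\!\!\perp X_j\mid W$.

By (b), the two nodes can interact only at pairs of values that give the same conditional law to the rest of the network. Nothing is required of the fit at the other nodes.

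The idea of the proof is as follows. Additivity makes the regressions between $X_i$ and $X_j$ the same for every $w$, up to constants. The canonical functions of the conditional bivariate law are then also the same for every $w$. For two values $w,w'$ and a suitable canonical function $u$, this gives
$$
(u-m')\,a(\cdot,w')=\theta\,(u-m)\,a(\cdot,w),\qquad\theta>0,
$$
where $m$ and $m'$ are the two conditional means of $u$. So $u$ takes no value between $m$ and $m'$, and connectedness forces $m=m'$.

### 3.2. Classification

**Theorem 2.** Suppose Assumptions 1–3 hold. Then every node is additive if and only if $X$ has a single-partner distribution. In that case, $B_{ij}=C_{ij}$ on $\mathcal H_j$ for all $i\ne j$.

Under these assumptions, model (1) therefore needs no neighborhood selection, since its graph is the graph of marginal dependence. The model also has a simple observable consequence. By Proposition 3(c), any correlation matrix formed from one feature per node has largest eigenvalue at most two. Three nodes whose features have pairwise correlations above $1/2$ are enough to rule it out.

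Disjoint sets of activity cannot occur when regression functions are analytic. Recall that a graph is a matching if every degree is at most one.

**Corollary 1.** Suppose Assumption 1 holds, together with one of the following conditions:

(a) each $P_i$ has convex support in a separable Hilbert space, and Assumption 2 holds for the spaces of the radial basis kernel;

(b) $X$ is as in Proposition 2(c).

Then every node is additive if and only if the graph is a matching.

### 3.3. Approximately Additive Regressions

A model can be useful without being exact, so we next allow $\epsilon_i>0$. This requires a quantitative form of connectedness. Let $A^\tau$ denote the $\tau$-neighborhood of a set $A$.

**Assumption 4.** There are $d$ and $\ell>0$, and a metric on each $\Omega_i$, such that for all $i$:

(a) $P_i(A^\tau\setminus A)\ge\tau\min\{P_i(A),1-P_i(A^\tau)\}$ for all Borel sets $A$ and all $\tau>0$;

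(b) $|\log q_i|\le\ell$, and $\log q_i$ is $\ell$-Lipschitz in $x_i$;

(c) $|\mathsf N_i|\le d$.

Part (a) is a Cheeger inequality whose constant is absorbed into the metric. By Gaussian isoperimetry (Borell 1975), it holds for any Gaussian measure on a Hilbert space, with a multiple of the norm as the metric. After rescaling, it survives a change of density that is bounded above and below. Assumption 4 therefore covers bounded-degree Gibbs fields with bounded Lipschitz potentials over Gaussian processes. The number $\ell$ measures the strength of the interactions.

**Theorem 3.** Suppose Assumptions 1 and 4 hold with $\ell\le\ell_0$. Let $B_{ij}$ be the regression operators for $\mathcal H_i=L_i$, and put
$$
\epsilon=\max_i\epsilon_i,\qquad\delta=\epsilon+\ell^{3/2}\epsilon^{1/4}.
$$
There is a constant $K$, depending only on $d$ and $\ell_0$, such that for all distinct $i,j,k$:

(a) $\|B_{ij}-C_{ij}\|_{\rm HS}\le K\delta$;

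(b) $\|C_{ij}\|_{\rm HS}\le K\delta$ if $i$ and $j$ are not adjacent;

(c) $\int\phi_{ij}^2\phi_{ik}^2\,dQ\le K\ell^2\delta$.

By (a), additive regressions that fit well make almost no adjustment for the other nodes. By (b), indirect dependence of size $\gamma$ forces a lack of fit of order at least $\min(\gamma,\gamma^4/\ell^6)$. Part (c) is the approximate single-partner property.

**Example 1.** Let the $P_i$ be Gaussian. Let $u_i=u_i(x_i)$ be bounded and Lipschitz, with mean zero and variance one. For small $t>0$, take
$$
\pi=(1+tu_1u_2)(1+tu_2u_3).
$$
Then $\ell=O(t)$, $\epsilon=O(t^2)$ and $\phi_{13}=t^2u_1u_3$. Both sides of Theorem 3(b) are of order $t^2$.

### 3.4. Disconnected State Spaces

Part of the obstruction requires neither compactness nor connectedness.

**Theorem 4.** Suppose Assumption 1 holds. Let node $i$ be additive with $|\mathsf N_i|\ge3$, and let $j,k\in\mathsf N_i$ be nonadjacent. Then, for almost every $x_i$, the function $q_i(x_i,\cdot)$ is free of $x_j$ or free of $x_k$.

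Two neighbors of an additive node can thus act on the same values only if the node has degree two or they form a triangle with it. For binary variables, both possibilities occur.

**Theorem 5.** Let $X$ have a positive distribution on $\{-1,1\}^p$, with $p\ge5$ and a connected graph. Then every node is additive if and only if one of the following holds.

(a) $X$ is an Ising model on a path or a cycle, with zero external field at every node of degree two.

(b) After changing the signs of some coordinates, $E(X_i\mid X_{-i})=h+\beta\sum_{j\ne i}X_j$ for all $i$, where $\beta\ne0$ and $|h|+(p-1)|\beta|<1$.

The laws in (b) are the Pólya–Eggenberger urn distributions. That both families have linear regressions is classical; for (a), see Glauber (1963). The content of the theorem is that there are no others. These families also show that Assumption 3 cannot be omitted from Theorem 2.

## 4. Discussion

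In this article, we have classified the laws that satisfy the additive regression model, under positivity, compactness and connectedness. The Gaussian family combines linear regressions with dependence that propagates along paths. Under our assumptions, no family combines such propagation with regressions that are additive for all functions of each node.

The consistency theorems of Lee et al. (2023) concern the ACI graph and are not affected. Our results concern the interpretation of that graph. When indirect dependence is present, FARO should be read as a projection, and agreement with the CI graph needs a justification other than (1). Methods that replace additivity by another structure, such as sufficient dimension reduction (Kim and Li 2026), fall outside this obstruction.

Several questions remain open. We do not know the best exponent in Theorem 3, or the full classification for discrete nodes with more than two values. We also do not know whether, for analytic densities, regressions with interactions of order at most $r$ force every degree to be at most $r$ when $r\ge2$.

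## Supplementary Appendix

### S1. Proofs for Section 2

*Proof of Proposition 1.* Let $f\in L_j$ and $m=E(f\mid X_{-j})$. The covariance of the additive residuals of $f(X_j)$ and $g(Z)$ is $E[(f-\Pi_{-j}f)g(Z)]$. If node $j$ is additive and $X_j\perp\!\!\!\perp Z\mid X_{-j}$, this equals $E[(f-m)g(Z)]=0$.

Conversely, let $Z$ be a conditionally independent copy of $X_j$ given $X_{-j}$, and take $g=f$. Since $\Pi_{-j}f=\Pi_{-j}m$, the covariance is
$$
E[(m-\Pi_{-j}m)m]=\|m-\Pi_{-j}f\|^2 .
$$
It vanishes for all $f$ only if node $j$ is additive. ∎

*Proof of Proposition 2.* A continuous function on a connected support has a distribution whose support is an interval.

For (a), let $\mathcal H_i$ be the image of the kernel space under $f\mapsto f-Ef$, with the quotient norm. The equations defining FARO are the normal equations for $\Pi_{-j}$. FARO annihilates functions that are almost surely constant, so its blocks induce compact operators between the $\mathcal H_i$. All members of $\mathcal H_i$ are continuous.

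For (b) and (c), suppose first that all $C_{ik}$ are compact, and put $C_{ii}=I$. The operator matrix $(C_{ik})_{i,k\ne j}$ is the identity plus a compact operator. It is injective, because $\sum_if_i=0$ under $P$ implies the same under $Q$, and hence $f_i=0$ for all $i$. It is therefore invertible. The normal equations then have a solution given by compact operators $B_{ij}$, and
$$
B_{ij}g=C_{ij}g-\sum_{k\ne i,j}C_{ik}B_{kj}g\in\sum_{k\ne i}\operatorname{ran}(C_{ik}). \tag{3}
$$
This proves (b). If $\pi$ is bounded and continuous, so is each $\phi_{ij}$, which gives the stated example.

In (c), the assumptions are unchanged by injective transformations of the nodes, so let $X$ be Gaussian. By the Feldman–Hájek theorem, Assumption 1 makes each linear cross-correlation operator Hilbert–Schmidt with norm less than one. On the $n$th Wiener chaos, $C_{ik}$ acts as the $n$th tensor power of this operator (Janson 1997, chap. 4). Hence $C_{ik}$ is compact, and its range lies in the Malliavin–Sobolev space $\mathbb D^{1,2}$. The law of any member of $\mathbb D^{1,2}$ has connected support (Nualart 2006, sec. 2.1). Now apply (3). ∎

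*Proof of Proposition 3.* (a) Disjointness gives $\prod_{j\ne i}(1+\phi_{ij})=1+\sum_{j\ne i}\phi_{ij}$, which integrates to one in $x_i$. Integrating out nodes one at a time gives the marginal densities and $q_i$. It follows that $E(g\mid X_{-j})=\sum_{i\ne j}C_{ij}g$ for $g\in L_j$.

(b) Suppose $\phi_{ij}=0$ for all $i\in\mathsf A$ and $j\in\mathsf B$. Then $\pi_{\mathsf A\cup\mathsf B\cup\mathsf C}$ is a function of $(x_{\mathsf A},x_{\mathsf C})$ times a function of $(x_{\mathsf B},x_{\mathsf C})$, which gives CI. Conversely, let CI hold, and take $i\in\mathsf A$ and $j\in\mathsf B$. The conditional density $1+\sum_k\phi_{ik}$ of $X_i$ given the other nodes of $\mathsf A\cup\mathsf B\cup\mathsf C$ is free of $x_j$, so $\phi_{ij}=0$. Marginal independence is the case $\mathsf C=\varnothing$.

For ACI, let $f\in L_i$ and $g\in L_j$. By (a), $\Pi_{\mathsf C}f=\sum_{k\in\mathsf C}C_{ki}f$. The functions $C_{ki}f$ and $C_{kj}g$ vanish outside the disjoint sets $A_{ki}$ and $A_{kj}$, so
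$$
\operatorname{cov}(C_{ki}f,g)=\langle C_{ki}f,C_{kj}g\rangle=0 .
$$
The covariance of the residuals is therefore $\operatorname{cov}(f,g)$. This vanishes for all $f,g$ exactly when $\phi_{ij}=0$.

(c) For $i\ne j$,
$$
\operatorname{cov}(f_i,f_j)=\operatorname{cov}(f_i1_{A_{ij}},f_j1_{A_{ji}})\le\tfrac12\{E(f_i^21_{A_{ij}})+E(f_j^21_{A_{ji}})\}.
$$
The sum over ordered pairs is at most $\sum_iEf_i^2$. ∎

### S2. Proof of Theorem 1

The following lemma goes back to Lax (1954). We include its short proof.

**Lemma S1.** Let $T$ be a compact operator on a Hilbert space $\mathcal H$. Let $\Gamma$ be a continuous inner product on $\mathcal H$ with $\Gamma(Tf,h)=\Gamma(f,Th)$.

(a) For each eigenvalue $\lambda\ne0$, $\mathcal H=\ker(T-\lambda)\oplus\operatorname{ran}(T-\lambda)$.

(b) For each $g\in\mathcal H$ and $r>0$, there is a finite sum $g'$ of eigenvectors with nonzero eigenvalues such that $|\Gamma(g-g',T(g-g'))|\le r\,\Gamma(g,g)$.

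*Proof.* In (a), the two subspaces are $\Gamma$-orthogonal, so they meet only in zero. By the Fredholm alternative, the codimension of the second equals the dimension of the first.

For (b), symmetry makes all eigenvalues real. Let $g'$ be the $\Gamma$-projection of $g$ onto the finite-dimensional span of the eigenvectors with $|\lambda|>r$. The $\Gamma$-orthogonal complement of this span is closed and invariant, and $T$ has spectral radius at most $r$ on it. For $h\ne0$ in the complement, $\|T^nh\|_\Gamma^2\le\|h\|_\Gamma\|T^{2n}h\|_\Gamma$. Hence, along powers of two,
$$
\frac{\|Th\|_\Gamma}{\|h\|_\Gamma}\le\limsup_{n}\Big(\frac{\|T^nh\|_\Gamma}{\|h\|_\Gamma}\Big)^{1/n}\le r .
$$
Apply this to $h=g-g'$. ∎

*Step 1: a symmetry that holds for almost every $w$.* Let $\mu_w=a(\cdot,w)P_i$ be the conditional law of $X_i$ given $W=w$. It is equivalent to $P_i$ for almost every $w$. Write $\Gamma^i_w$ for covariance under $\mu_w$, and put $\Gamma^i=E\,\Gamma^i_W$. Then $\Gamma^i$ is a continuous inner product on $L_i$. Define $\Gamma^j_w$ and $\Gamma^j$ in the same way.

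Since node $j$ is additive, $E\{g(X_j)\mid X_i,W\}$ equals $(B_{ij}g)(X_i)$ plus a function of $W$. The same holds with $i$ and $j$ exchanged. Hence, for $f\in\mathcal H_i$ and $g\in\mathcal H_j$, almost surely,
$$
\Gamma^i_W(f,B_{ij}g)=\operatorname{cov}\{f(X_i),g(X_j)\mid W\}=\Gamma^j_W(B_{ji}f,g). \tag{4}
$$
Put $T=B_{ij}B_{ji}$. By (4), for all $f,h\in\mathcal H_i$, almost surely,
$$
\Gamma^i_W(f,Th)=\Gamma^j_W(B_{ji}f,B_{ji}h)=\Gamma^i_W(Tf,h). \tag{5}
$$
Taking expectations shows that Lemma S1 applies to $T$ and $\Gamma^i$. Likewise, it applies to $T'=B_{ji}B_{ij}$ and $\Gamma^j$.

*Step 2: eigenfunctions have conditional mean zero.* Let $\mathcal E=\ker(T-\lambda)$ for an eigenvalue $\lambda\ne0$. This space is finite-dimensional and lies in $\operatorname{ran}(B_{ij})$. Choose a countable $L_2$-dense subset $\mathcal D$ of $\operatorname{ran}(T-\lambda)$. By Lemma S1(a), $\mathbb R+\mathcal E+\mathcal D$ is dense in $L_2(P_i)$.

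Let $\mathcal A$ be a countable algebra generating the Borel sets of $\Omega_i$. For each $A\in\mathcal A$, choose $h_{A,n}\in\mathbb R+\mathcal E+\mathcal D$ with $\sum_n\|h_{A,n}-1_A\|^2_{L_2(P_i)}<\infty$. Since $P_i=E\mu_W$, there is a set $\mathcal W$ of probability one such that, for $w\in\mathcal W$:

- $\mu_w$ is equivalent to $P_i$, and $\mathcal E\cup\mathcal D\subset L_2(\mu_w)$;
- $\Gamma^i_w(u,h)=0$ for all $u\in\mathcal E$ and $h\in\mathcal D$, by (5);
- $h_{A,n}\to1_A$ in $L_2(\mu_w)$ for every $A\in\mathcal A$.

Fix $w,w'\in\mathcal W$. Both $\Gamma^i_w$ and $\Gamma^i_{w'}$ are positive definite on $\mathcal E$. By simultaneous diagonalization, $\mathcal E$ has a basis in which each element $u$ satisfies
$$
\Gamma^i_{w'}(u,h)=\theta\,\Gamma^i_w(u,h)\qquad(h\in\mathcal E)
$$
for some $\theta=\theta(u)>0$. Both sides vanish for $h\in\mathcal D$ and for constant $h$. The identity thus holds for $h_{A,n}$, and in the limit for $1_A$. Let $m$ and $m'$ be the means of $u$ under $\mu_w$ and $\mu_{w'}$. We obtain
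$$
(u-m')\,a(\cdot,w')=\theta\,(u-m)\,a(\cdot,w)\qquad P_i\text{-almost everywhere}.
$$

So $u-m$ and $u-m'$ have the same sign. Suppose $m<m'$. Then $P_i(m<u<m')=0$. As $u$ is not constant, also $P_i(u<m)>0$ and $P_i(u>m')>0$. This contradicts Assumption 3, and $m>m'$ is excluded in the same way.

The two means therefore agree on a basis of $\mathcal E$, and hence on all of $\mathcal E$. Since $w$ and $w'$ were arbitrary, $E(u\mid W)=Eu=0$ for every $u\in\mathcal E$.

*Step 3: proof of (a).* Let $\mathcal Z=\{u\in L_i:E(u\mid W)=0\}$. This is a closed subspace on which $\Gamma^i$ equals the $L_2$ inner product.

Given $g\in\mathcal H_j$, apply Lemma S1(b) to $T'$ with $r=1/n$, obtaining $g_n$. The operator $B_{ij}$ maps eigenvectors of $T'$ with nonzero eigenvalues to eigenvectors of $T$ with the same eigenvalues. So $u_n=B_{ij}g_n\in\mathcal Z$ by Step 2. By (4),
$$
\|B_{ij}g-u_n\|_{\Gamma^i}^2=\Gamma^j(g-g_n,T'(g-g_n))\to0 .
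$$
Thus $u_n$ is Cauchy in $L_2$, with a limit $u\in\mathcal Z$, and $\|B_{ij}g-u\|_{\Gamma^i}=0$. Hence $B_{ij}g=u\in\mathcal Z$.

*Step 4: proofs of (b) and (c).* By (a),
$$
E\{g(X_j)\mid X_i,W\}-E\{g(X_j)\mid W\}=(B_{ij}g)(X_i),\qquad g\in\mathcal H_j. \tag{6}
$$
By density, the left side is a function of $X_i$ alone for every $g\in L_2(P_j)$. Taking indicators from a countable generating algebra shows that $q_j-b$ is a function $\psi(x_i,x_j)$. By symmetry, $q_i-a$ is a function $\psi'(x_i,x_j)$.

The conditional density of $(X_i,X_j)$ given $W$ is $aq_j=bq_i$, so $a\psi=b\psi'$. Both $a$ and $b$ integrate to one against the law $P_W$ of $W$. Hence $\psi=\psi'$, and (b) follows.

Multiplying $\psi(a-b)=0$ by $h(w)$ and integrating against $P_W$ gives
$$
\psi(x,y)\,\big[E\{h(W)\mid X_i=x\}-E\{h(W)\mid X_j=y\}\big]=0 .
$$
Under the condition in (c), the bracket is nonzero $P_i\otimes P_j$-almost everywhere. So $\psi=0$ and $q_i=a$, which is the claimed conditional independence. ∎

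### S3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Sufficiency is Proposition 3(a). Suppose every node is additive. For $g\in\mathcal H_j$ and $k\ne j$, Theorem 1(a) gives
$$
C_{kj}g=\sum_{i\ne j}E(B_{ij}g\mid X_k)=B_{kj}g .
$$
By density, $E(g\mid X_{-j})=\sum_{k\ne j}C_{kj}g$ for all $g\in L_j$. That is,
$$
q_j=1+\sum_{k\ne j}\phi_{jk}. \tag{7}
$$

By (6), the function $\psi$ of Theorem 1(b) is the kernel $\phi_{ij}$ of $C_{ij}$. So $a(x_i,\cdot)=b(x_j,\cdot)$ wherever $\phi_{ij}(x_i,x_j)\ne0$. For $k\ne i,j$, we have $E\{a(x_i,W)\mid X_k\}=1+\phi_{ik}(x_i,X_k)$, and similarly for $b$. Hence
$$
\phi_{ij}\,(\phi_{ik}-\phi_{jk})=0\qquad\text{for all distinct } i,j,k .
$$
Where $\phi_{ij}$ and $\phi_{ik}$ are both nonzero, this identity and its version with $j$ and $k$ exchanged give $\phi_{ik}=\phi_{jk}=\phi_{ij}$. Therefore $\phi_{ij}\phi_{ik}\ge0$. Its integral in $x_j$ is zero, so $\phi_{ij}\phi_{ik}=0$.

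The sets $A_{ij}=\{x_i:\int|\phi_{ij}|\,dP_j>0\}$, $j\ne i$, are thus disjoint after removing null sets. Let $\pi'$ be the single-partner density built from the $\phi_{ij}$. By (7) and Proposition 3(a), $\pi$ and $\pi'$ have the same full conditional densities. So $\pi/\pi'$ is free of every coordinate, and $\pi=\pi'$. ∎

*Proof of Corollary 1.* A node with at most one neighbor is additive. Conversely, suppose every node is additive. Theorem 2 applies in both cases. Assume that $i$ has two neighbors $j$ and $k$.

In case (a), choose nonzero functions $u=B_{ij}g=C_{ij}g$ and $v=B_{ik}g'=C_{ik}g'$. They vanish outside disjoint sets. By continuity, $uv=0$ on the support of $P_i$. Choose points $x,x'$ in the support with $u(x)\ne0$ and $v(x')\ne0$. On the line through these points, $u$ and $v$ belong, up to constants, to the space of a one-dimensional radial basis kernel, so they are analytic. Neither vanishes identically, but their product vanishes on the segment from $x$ to $x'$. This is impossible.

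In case (b), we may take $X$ to be Gaussian. Since $X_i$ and $X_j$ are dependent, the conditional covariance of $X_j$ given $X_i$ differs from its marginal covariance. Hence $P_i(A_{ij})=1$. Likewise $P_i(A_{ik})=1$, which contradicts disjointness. ∎

### S4. Proof of Theorem 3

For a probability measure $\mu$, let $L_0(\mu)$ be the space of centered functions in $L_2(\mu)$. For a bounded function $F$, write $\bar F=F-\int F\,d\mu$. Define a self-adjoint operator on $L_0(\mu)$ by $\mathsf Fh=Fh-\int Fh\,d\mu$. Define $\bar G$ and $\mathsf G$ in the same way for a bounded $G$ and a probability measure $\nu$.

The next lemma replaces Step 2 of Section S2.

**Lemma S2.** Suppose $\sup F-\inf F\le\Lambda$ and, for all $t$ and all $\tau>0$,
$$
\tau\min\{\mu(F\le t),\mu(F>t+\tau)\}\le\Lambda\,\mu(t<F\le t+\tau). \tag{8}
$$
Let $M:L_0(\nu)\to L_0(\mu)$ satisfy $\|M\|_{\rm HS}\le\Lambda$ and $\|\mathsf FM-M\mathsf G\|_{\rm HS}\le\eta$. Then
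$$
\|M^*\bar F\|\le11\,\Lambda^{3/2}\eta^{1/4}.
$$

*Proof.* We may assume $\eta>0$. Put $\tau=\eta/\Lambda$. For integers $k$, let $J_k$ and $J'_k$ be the spectral projections of $\mathsf F$ and $\mathsf G$ for the interval $[k\tau,(k+1)\tau)$.

We first bound $c=\|J_k\bar F\|$. If $c>0$, put $h=J_k\bar F/c$ and $t=k\tau$. Then $h$ is centered, $\|h\|=1$, $\int Fh\,d\mu=c$, and
$$
\|(F-t)h-c\|=\|(\mathsf F-t)h\|\le\tau. \tag{9}
$$
Since $c\le\Lambda\int h_+\,d\mu=\Lambda\int h_-\,d\mu$, both $\mu(h>0)$ and $\mu(h<0)$ are at least $c^2/\Lambda^2$. By (9), $\mu\{(F-t)h\le0\}\le\tau^2/c^2$. Hence both $\mu(F>t)$ and $\mu(F<t)$ are at least $c^2/\Lambda^2-\tau^2/c^2$.

Restricting (9) to $S=\{t<F\le t+\tau\}$ gives $c\,\mu(S)^{1/2}\le2\tau$. Now (8) yields
$$
\frac{c^2}{\Lambda^2}-\frac{5\tau^2}{c^2}\le\frac{4\Lambda\tau}{c^2}.
$$
So $c^4\le9\Lambda^3\tau$ if $\tau\le\Lambda$. The same bound holds if $\tau>\Lambda$, because $c\le\Lambda$. Thus $\|J_k\bar F\|^2\le3\Lambda\eta^{1/2}$ for every $k$.

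Next, the operators $\mathsf F'=\sum_kk\tau J_k$ and $\mathsf G'=\sum_kk\tau J'_k$ are within $\tau$ of $\mathsf F$ and $\mathsf G$ in norm. So $\|\mathsf F'M-M\mathsf G'\|_{\rm HS}\le3\tau\Lambda$. With $m_{kl}=\|J_kMJ'_l\|_{\rm HS}$, this gives
$$
\sum_{k,l}\{1+(k-l)^2\}\,m_{kl}^2\le10\Lambda^2 .
$$
Since $\sum_{n\in\mathbb Z}(1+n^2)^{-1}<4$, the Cauchy–Schwarz inequality gives
$$
\|M^*\bar F\|^2\le\sum_l\Big(\sum_km_{kl}\|J_k\bar F\|\Big)^2\le3\Lambda\eta^{1/2}\cdot4\cdot10\Lambda^2 .\qquad∎
$$

Below, $K$ denotes constants that depend only on $d$ and $\ell_0$.

*Step 1: preliminaries.* The conditional density of a node given any set of other nodes is an average of its full conditional density. It therefore lies in $[e^{-\ell},e^\ell]$, and its logarithm is $\ell$-Lipschitz in the value of that node. In particular, $|\phi_{ij}|\le K\ell$.

The $C_{ij}$ are thus Hilbert–Schmidt. By the proof of Proposition 2, the $B_{ij}$ exist and are Hilbert–Schmidt too. Let $\beta_{ij}(x_i,x_j)$ be the kernel of $B_{ji}$, centered in both arguments. By the definition of $\epsilon_i$,
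$$
q_i=1+\sum_{j\ne i}\beta_{ij}+R_i,\qquad\|R_i\|_{L_2(P_i\otimes P_{-i})}=\epsilon_i. \tag{10}
$$

Fix $i\ne j$, and write $(x,y,w)$ for a value of $(X_i,X_j,W)$. The measures $P_i\otimes P_{-i}$ and $P_j\otimes P_{-j}$ have densities $b$ and $a$ with respect to $P_i\otimes P_j\otimes P_W$. The three $L_2$ norms are therefore equivalent up to a factor $K$.

*Step 2: comparing two values of $W$.* Draw $w_0$ and $w_1$ independently from $P_W$, and indicate evaluation at them by subscripts $0$ and $1$. By (10),
$$
q_{i,1}=q_{i,0}+r(x)+e(x,y),\qquad q_{j,1}=q_{j,0}+s(y)+e'(x,y), \tag{11}
$$
where $\eta=\|e\|+\|e'\|$ satisfies $E\eta^2\le K\epsilon^2$. Put
$$
\mu=a_0P_i,\quad\nu=b_0P_j,\quad F=\frac{a_0}{a_1},\quad G=\frac{b_0}{b_1},\quad\chi=\frac{q_{i,0}}{a_0}-1=\frac{q_{j,0}}{b_0}-1 .
$$
The kernel $\chi$ is centered in each argument under $\mu\otimes\nu$, and $|\chi|\le K\ell$. Let $M$ be its integral operator.

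Substituting (11) into $q_{i,1}/a_1=q_{j,1}/b_1$ shows that $\chi\,(F-G)$ is a function of $x$, plus a function of $y$, plus an error of norm at most $K\eta$. On the other hand, its orthogonal decomposition under $\mu\otimes\nu$ into an interaction and two main effects is
$$
\chi\,(F-G)=\{\text{kernel of }\mathsf FM-M\mathsf G\}+(M^*\bar F)(y)-(M\bar G)(x). \tag{12}
$$
Hence $\|\mathsf FM-M\mathsf G\|_{\rm HS}\le K\eta$.

The function $F$ is $K\ell$-Lipschitz, with oscillation at most $K\ell$. Assumption 4(a), applied to $\{F\le t\}$, and the bounds on $a_0$ give (8) with $\Lambda=K\ell$. The same holds for $G$. Applying Lemma S2 to $M$ and to $M^*$ in (12), we obtain
$$
\|\chi\,(F-G)\|\le K(\eta+\ell^{3/2}\eta^{1/4}). \tag{13}
$$

Integrate the first identity of (11) against $b_1\,dP_j=G^{-1}d\nu$, and subtract the result from that identity. Since $\int\chi F^{-1}d\nu=0$, this gives
$$
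(q_{i,1}-a_1)-(q_{i,0}-a_0)=e-\int e\,b_1\,dP_j-a_0\int\frac{\chi\,(F-G)}{FG}\,d\nu .
$$
Define $\psi_{ij}(x,y)=\int(q_i-a)\,dP_W$, which is zero if $j\notin\mathsf N_i$. Averaging over $w_0$ and $w_1$, and using (13) and Jensen's inequality, we find
$$
\|q_i-a-\psi_{ij}\|\le K\delta. \tag{14}
$$

*Step 3: proofs of (a) and (b).* Regard $q_i$ and the $\psi_{ij}$ as $L_2(P_i)$-valued functions of $X_{-i}$. Let $E_j$ denote conditional expectation given $X_{-(i,j)}$, so that $a=E_jq_i$. Applying $E_j$ in (14) gives $\|E_j\psi_{ij}\|\le K\delta$. Therefore
$$
H=q_i-1-\sum_{j\in\mathsf N_i}\psi_{ij}
$$
satisfies $\|EH\|\le K\delta$, and $\|H-E_jH\|\le K\delta$ for each $j\in\mathsf N_i$.

The function $H$ depends only on $X_{\mathsf N_i}$, whose density lies in $[e^{-d\ell},e^{d\ell}]$. Let $\operatorname{var}_{P_j}$ denote variance in the coordinate $x_j$ alone. The Efron–Stein inequality under $Q$ and the bound $b\ge e^{-\ell}$ give
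$$
\operatorname{var}_P(H)\le K\sum_{j\in\mathsf N_i}E_P\operatorname{var}_{P_j}(H)\le K\sum_{j\in\mathsf N_i}\|H-E_jH\|^2 .
$$
Hence $\|H\|\le K\delta$.

Now condition $H$ on $X_k$. We have $E(q_i\mid X_k)=1+\phi_{ik}$, and $\|E(\psi_{ij}\mid X_k)\|\le\|E_j\psi_{ij}\|$ for $j\ne k$. Thus
$$
\|\phi_{ik}-\psi_{ik}\|\le K\delta\qquad(k\ne i). \tag{15}
$$
This proves (b).

By (10), $\sum_{k\ne i}(\beta_{ik}-\psi_{ik})=H-R_i$. Apply $I-E_j$, which removes all terms with $k\ne j$, and use (15). This gives $\|(I-E_j)(\beta_{ij}-\phi_{ij})\|\le K\delta$. Since $\beta_{ij}-\phi_{ij}$ is centered in $x_j$ and $b\ge e^{-\ell}$, we get $\|\beta_{ij}-\phi_{ij}\|\le K\delta$. This proves (a).

*Step 4: proof of (c).* By (14) and (15), both $q_i-a$ and $q_j-b$ are within $K\delta$ of $\phi_{ij}$. The identity $b(q_i-a)=a(q_j-b)$ then gives $\|\phi_{ij}(a-b)\|\le K\delta$. Conditioning $W$ on $X_k$, with $x$ and $y$ fixed, yields
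$$
\|\phi_{ij}(\phi_{ik}-\phi_{jk})\|_{L_2(Q)}\le K\delta
$$
for all distinct $i,j,k$. Finally,
$$
\phi_{ij}^2\phi_{ik}^2=\phi_{ij}\phi_{ik}^3+\phi_{ij}\phi_{ik}\cdot\phi_{ik}(\phi_{ij}-\phi_{jk})+\phi_{ik}^2\cdot\phi_{ij}(\phi_{jk}-\phi_{ik}).
$$
The first term on the right integrates to zero in $x_j$. The integrals of the other two are at most $K\ell^2\delta$ in absolute value. ∎

### S5. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* For each Borel set $A$, the function $\int_Aq_i\,dP_i$ is an almost everywhere limit of additive functions. By Assumption 1, its mixed second differences in any two coordinates vanish almost everywhere. Letting $A$ run through a countable generating algebra shows that the same holds for $q_i$, in coordinates other than $x_i$.

Let $l$ be a third neighbor of $i$. Draw $x_j^\pm,x_k^\pm,x_l^\pm$, and the remaining coordinates of $x_{-i}$, independently from their marginals. Almost surely, for almost every $x_i$, the eight values of $q_i$ have the form
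$$
c_0+c_j\sigma_j+c_k\sigma_k+c_l\sigma_l>0,\qquad\sigma_j,\sigma_k,\sigma_l\in\{-1,1\}.
$$
Here $c_j$ depends only on $(x_i,x_j^\pm)$, and similarly for $c_k$ and $c_l$. Also $c_0>0$ and $\int c_l\,dP_i=0$.

Since $j$ and $k$ are not adjacent, the cross-ratio of $\pi$ in these two coordinates equals one. So the cross-ratio $\rho$ of $q_i=\pi/\pi_{-i}$ does not depend on $x_i$. For each value of $\sigma_l$,
$$
\frac{1-\rho}{1+\rho}=\frac{2c_jc_k}{(c_0+c_l\sigma_l)^2-c_j^2-c_k^2},
$$
and the denominator is positive.

Suppose $c_jc_k$ is not the zero function of $x_i$. Then it has a constant nonzero sign. Subtracting the reciprocals of the last display for $\sigma_l=\pm1$ shows that $c_0c_l/(c_jc_k)$ is constant in $x_i$. So $c_l$ has constant sign, and therefore $c_l=0$.

The events $\{c_jc_k\not\equiv0\}$ and $\{c_l\not\equiv0\}$ are thus almost surely disjoint. They are independent, and the second has positive probability because $l\in\mathsf N_i$. Hence $c_jc_k\equiv0$ almost surely. For fixed $x_i$, the two factors are independent, so one of them vanishes almost surely. ∎

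*Proof of Theorem 5.* We first check sufficiency. In (a), the regression at a node of degree two is an odd function of two signs, and hence linear. At a node of degree one, it is affine. In (b), linearity is explicit. Such a law exists: give each configuration with $m$ positive signs the probability $w_m$, where
$$
\frac{w_{m+1}}{w_m}=\frac{1+h+\beta(2m-p+1)}{1-h-\beta(2m-p+1)} .
$$

For necessity, put $x_0=1$ and write $E(X_i\mid X_{-i})=\sum_{k\ne i}b_{ik}x_k$, with $k$ ranging over $\{0,\ldots,p\}$. Let $\Theta$ be the inverse covariance matrix of $X$, and put $D_i=\Theta_{ii}$ and $D_0=1$. Define $\kappa_{ik}=b_{ik}(D_i/D_k)^{1/2}$. For $i,j\ge1$, we have $D_ib_{ij}=-\Theta_{ij}$. So $\kappa_{ij}=\kappa_{ji}\in(-1,1)$, and $\kappa_{ij}$ is nonzero exactly on edges.

Fix an edge $(i,j)$. Let $\rho$ be the conditional odds ratio of $X_i$ and $X_j$ given the other nodes. Computing it from the regression at $i$ gives
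$$
\frac{\rho+1}{\rho-1}=\frac{1+b_{ij}^2-(\sum_{k\ne i,j}b_{ik}x_k)^2}{2b_{ij}} .
$$
Equating this with the same expression at $j$, we obtain
$$
(1-\kappa_{ij}^2)(D_i-D_j)=\Big(\sum_{k\ne i,j}\kappa_{ik}D_k^{1/2}x_k\Big)^2-\Big(\sum_{k\ne i,j}\kappa_{jk}D_k^{1/2}x_k\Big)^2. \tag{16}
$$
Comparing the coefficients of $x_kx_l$ gives
$$
\kappa_{ik}\kappa_{il}=\kappa_{jk}\kappa_{jl}\qquad\text{for distinct }k,l\in\{0,\ldots,p\}\setminus\{i,j\}. \tag{17}
$$
Let $\mathsf M_i=\{k\ne i:\kappa_{ik}\ne0\}$, which may contain $0$.

Suppose $|\mathsf M_i|\le2$ for all $i$. Then the graph is a path or a cycle, and it has no triangles. By the Hammersley–Clifford theorem, $X$ is an Ising model. At a node of degree two, $b_{i0}=0$, so the regression is odd and the external field vanishes. This is (a).

Suppose instead that $|\mathsf M_i|\ge3$ for some $i$. For each neighbor $j$, (17) gives $\mathsf M_i\setminus\{j\}\subseteq\mathsf M_j\setminus\{i\}$, and then the reverse inclusion. Thus $\mathsf M_i\cup\{i\}=\mathsf M_j\cup\{j\}$. By connectedness, the graph is complete.

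For any $i\ne j$, the vectors $(\kappa_{ik})_{k\ne i,j}$ and $(\kappa_{jk})_{k\ne i,j}$ now have a common support of size at least $p-2\ge3$. By (17), they are equal up to sign. Then (16) gives $D_i=D_j$.

Change the signs of $X_2,\ldots,X_p$ as needed so that $\kappa_{jk}=\kappa_{1k}$ for all $j\ge2$ and $k\ne1,j$. For distinct $j,k\ge2$, symmetry gives $\kappa_{1k}=\kappa_{jk}=\kappa_{1j}$. Also $\kappa_{j0}=\kappa_{10}$. All regressions therefore have the same slope $\beta\ne0$ and the same intercept $h$. Positivity gives $|h|+(p-1)|\beta|<1$. This is (b). ∎
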